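\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Hardness of Influence Difference Maximization without PCPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Influence Difference Maximization asks for a set of exactly $k$ seed nodes whose expected influence differs the most between two settings of a network's edge probabilities. He and Kempe showed that under the Independent Cascade Model, it has no $n^{1-\epsilon}$-approximation unless $\mathrm{NP}\subseteq\mathrm{ZPP}$. Their proof takes its gap from H\aa stad's theorem on independent sets, and thus from the theory of probabilistically checkable proofs (PCPs).

We give a half-page proof that needs only the NP-completeness of \textsc{Minimum Bisection}. The reduction adds a single node to the input graph. Assuming only $\mathrm{P}\neq\mathrm{NP}$, it rules out the factor $n^{1-\epsilon}$ and, for probabilities written in binary, even the factor $2^n$.
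\end{abstract}

\section{Introduction}

Algorithms that select influential individuals in a social network rely on estimates of how strongly each person affects each other person. Such estimates are seldom accurate. Before acting on a prediction, one would therefore like to know how far it could move if the estimates were wrong. He and Kempe~\cite{HK15} turned this question into an optimization problem, and proved that the problem is very hard to approximate. The purpose of this note is to show that their theorem has an elementary explanation.

\subsection{The Independent Cascade Model}

A network is a directed graph on $n$ nodes, with a probability $p_{u,v}$ on each edge $(u,v)$. We use the live-edge description of the Independent Cascade (IC) Model~\cite{KKT}. Each edge is independently \emph{live} with probability $p_{u,v}$, and \emph{fails} otherwise. Given a \emph{seed set} $S$, a node is \emph{active} if it lies in $S$ or can be reached from $S$ along live edges. The \emph{influence} $\sigma(S)$ is the expected number of active nodes.

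\subsection{Influence Difference Maximization}

The following problem is that of \cite[Definitions 1 and 3]{HK15}.

\begin{definition}[Influence Difference Maximization]
\label{def:idm}
The input is a directed graph, an integer $k$, and two vectors of edge probabilities with $p\geq p'$ coordinate-wise. Let $\sigma$ and $\sigma'$ be the corresponding influence functions. The goal is to maximize $\delta(S):=\sigma(S)-\sigma'(S)$ subject to $|S|=k$.
\end{definition}

Probabilities are rational numbers written in binary. We prove the following theorem in Section~\ref{sec:hardness}.

\begin{theorem}
\label{thm:main}
Let $\rho(n)$ be a positive integer computable in time polynomial in $n$, such as $n$ or $2^n$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates Influence Difference Maximization (with $|S|=k$) under the IC Model to within a factor $\rho(n)$.
\end{theorem}

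Theorem~1 of \cite{HK15} states that for every $\epsilon>0$, the factor $n^{1-\epsilon}$ cannot be achieved unless $\mathrm{NP}\subseteq\mathrm{ZPP}$. It follows from the case $\rho(n)=n$, because $\mathrm{P}\subseteq\mathrm{ZPP}$.

The idea of the proof is to let $p$ and $p'$ differ only on the edges into one sink, which is always reached under $p$. Then $\delta(S)$ is the probability that the cascade \emph{misses} the sink under $p'$. When edges rarely fail, this probability decays exponentially in the number of edges leaving $S$. A single extra edge in the cut thus costs a factor of our choosing, so an approximation algorithm has to find an exactly optimal cut.

\subsection{Comparison with Earlier Work}

The only earlier proof that we know of is He and Kempe's. They reduce \textsc{Maximum Independent Set} to the variant of the problem with no constraint on $|S|$, using a bipartite network and an exchange argument. They then pass to Definition~\ref{def:idm} by trying all values of $k$. This reduction is short, but it only transports a gap, which has to be supplied by H\aa stad's theorem~\cite{Hastad}. Substituting Zuckerman's derandomization~\cite{Zuckerman} weakens the assumption to $\mathrm{P}\neq\mathrm{NP}$, at the price of further machinery. The reduction below is of similar length and creates the gap itself, so no inapproximability result is needed. The earlier argument does have by-products that ours lacks, notably the hardness of the unconstrained variant; see Section~\ref{sec:discussion}.

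The ideas we combine are familiar from other settings. That small cuts govern the probability of disconnection when failures are rare is a basic principle of network reliability; see Provan and Ball~\cite{PB} and Karger~\cite{Karger}. Feng, Fu and Guo~\cite{FFG} recently used it in a hardness proof for two-terminal unreliability. Placing a cut size in an exponent, so that exact NP-hardness becomes inapproximability, is how Jerrum and Sinclair~\cite{JS} treat the non-ferromagnetic Ising model. Within the IC Model, Chen et al.~\cite{CLLR} obtain an exponential hardness factor for a different problem, in which one selects a subgraph to maximize the probability that a target \emph{is} reached.

\section{Models and Preliminaries}

Let $\OPT=\max_{|S|=k}\delta(S)$. A \emph{$\rho$-approximation algorithm} returns a set $S$ of size $k$ with $\delta(S)\geq\OPT/\rho$. Our results also cover algorithms that merely return a number between $\OPT/\rho$ and $\OPT$.

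For an undirected graph $G=(V,E)$ and a set $S\subseteq V$, let $c(S)$ be the number of edges between $S$ and $V\setminus S$.

\begin{definition}[\textsc{Minimum Bisection}]
The input is a simple undirected graph $G=(V,E)$ with $2k$ nodes and $m$ edges, and an integer $\ell$ with $0\leq\ell<m$. Call a set $S\subseteq V$ \emph{good} if $|S|=k$ and $c(S)\leq\ell$. The question is whether a good set exists.
\end{definition}

The only outside result we use is that this decision problem is NP-complete, as shown by Garey, Johnson and Stockmeyer~\cite{GJS}.\footnote{The standard reduction is from unweighted \textsc{Max Cut}. Given a graph $H$ on $k$ nodes, add $k$ isolated nodes and take the complement. Every cut of $H$ extends to a bisection, and a bisection that cuts $x$ edges of $H$ cuts $k^2-x$ edges of the complement. The condition $0\leq\ell<m$ excludes only trivial instances.}

\section{Approximation hardness}
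\label{sec:hardness}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take an instance of \textsc{Minimum Bisection}, and put $n=2k+1$, $\rho=\rho(n)$ and $q=1/(3\rho)$. The network consists of $V$ and one new node $t$, with the following edges:
\begin{itemize}
\item for each $\{u,v\}\in E$, the edges $(u,v)$ and $(v,u)$, each with $p=p'=1-q$;
\item for each $v\in V$, the edge $(v,t)$, with $p=1$ and $p'=1-q^m$.
\end{itemize}
The number of seeds is $k$. Each probability has $O(m\log(3\rho))$ bits, so the construction takes polynomial time.

No edge leaves $t$, and $p$ and $p'$ agree inside $V$. Hence the random set $R$ of active nodes in $V$ has the same distribution under both, and only $t$ can contribute to $\delta$. In particular, $\delta(S)=0$ if $t\in S$.

Now let $S\subseteq V$ have size $k$. Under $p$, the node $t$ is always active. Under $p'$, it is inactive exactly when all $|R|$ edges from $R$ to $t$ fail. The states of the edges into $t$ are independent of $R$, so
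\begin{equation}
\label{eq:formula}
\delta(S)=\mathbb{E}\bigl[q^{m|R|}\bigr].
\end{equation}
We have $R=S$ exactly when all $c(S)$ edges from $S$ to $V\setminus S$ fail, which happens with probability $q^{c(S)}$. Otherwise, $|R|\geq k+1$. Therefore,
\begin{equation}
\label{eq:bounds}
q^{mk+c(S)}\;\leq\;\delta(S)\;\leq\;q^{mk+c(S)}+q^{mk+m}.
\end{equation}

Let $W=q^{mk+\ell}$. By \eqref{eq:bounds}, every good set has $\delta(S)\geq W$. Every other set of size $k$ contains $t$ or has $c(S)\geq\ell+1$. Since also $m\geq\ell+1$, such a set has
\[
\delta(S)\;\leq\;2qW\;<\;W/\rho .
\]
Thus, a $\rho$-approximation algorithm returns a good set whenever one exists, and we can check its output by counting edges. Likewise, a $\rho$-approximate value is at least $W/\rho$ if and only if a good set exists. Either kind of algorithm decides \textsc{Minimum Bisection} in polynomial time.
\end{proof}

The reduction is deterministic, so a zero-error randomized approximation algorithm with polynomial expected running time would in the same way give $\mathrm{NP}\subseteq\mathrm{ZPP}$.

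\section{Discussion}
\label{sec:discussion}

The proof above uses probabilities very close to $1$, and one may wonder whether the hardness is caused by their binary encoding. It is not: a reliable edge can be imitated by many edges of probability $1/2$. The following variation is not needed for Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:half}
Unless $\mathrm{P}=\mathrm{NP}$, Influence Difference Maximization (with $|S|=k$) under the IC Model has no polynomial-time $n$-approximation, even if $p$ and $p'$ take only the values $1/2$ and $1$ on the edges of the network.
\end{proposition}

\begin{proof}
Given an instance of \textsc{Minimum Bisection}, put $j=6km$, $q=2^{-j}$ and $W=q^{mk+\ell}$. Replace each $v\in V$ by a directed cycle $C_v$ on $jm$ nodes, whose edges have $p=p'=1$. For each $\{u,v\}\in E$, insert $j$ distinct edges from $C_u$ to $C_v$ and $j$ from $C_v$ to $C_u$, all with $p=p'=1/2$. Give every node of every cycle an edge to $t$ with $p=1$ and $p'=1/2$. The number of seeds is $kjm$. The network has $n=2kjm+1$ nodes. Since $j\geq6$, we have $3n=j^2+3\leq2^j$, and so $q\leq1/(3n)$.

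Each cycle is entirely active or entirely inactive; let $R$ be the set of those $v$ for which $C_v$ is active. For $\{u,v\}\in E$, the edges from $C_u$ to $C_v$ all fail with probability $q$. Under $p'$, the edges from $C_v$ to $t$ all fail with probability $q^m$. Hence \eqref{eq:formula} still holds for seed sets avoiding $t$, and those containing $t$ still have value $0$.

A seed set that avoids $t$ and meets more than $k$ cycles has value at most $q^{m(k+1)}\leq qW$. Any other seed set avoiding $t$ must, by its size, equal $\bigcup_{v\in S}C_v$ for some $S\subseteq V$ with $|S|=k$, and its value obeys the bounds in \eqref{eq:bounds}. So the unions over good sets $S$ have value at least $W$, while all other seed sets have value at most $2qW<W/n$. We conclude as before.
\end{proof}

Beyond the statement of their theorem, He and Kempe's proof yields two things that ours does not. First, it applies to the variants with $|S|\leq k$ or with no constraint on $|S|$, whereas our reduction uses the equality $|S|=k$ in Definition~\ref{def:idm}. Second, their networks have only the probabilities $0$ and $1$, so the objective is an integer. In our networks, the optimum is exponentially small, and we obtain no hardness for approximation up to an additive error. For these variants, we know of no way to get comparable hardness without PCPs.

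Finally, our construction gives a node many incoming edges of probability near $1$. The Linear Threshold Model has no counterpart to this, so the argument does not address the question left open in \cite{HK15} of whether that model is equally hard.

\end{document}
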